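# From Local to Global Effects in Equilibrium Models with Heterogeneous Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether peer effects must be homogeneous for a single network experiment to predict the equilibrium effect of treating everyone. In the linearized structural exposure model of Menzel (2025), every unit has its own baseline outcome, direct response and peer coefficient, and ratios of local exposure effects recover only a LATE-type average with unknown weights. We show that the total effect can nevertheless be estimated from one Bernoulli experiment at the rate $\sqrt{d/n}$, where $n$ is the population size and $d$ the order of the degrees. No design or estimator has a better rate even when responses are known to be homogeneous. The result covers Erdős–Rényi graphs, block models and other inhomogeneous random graphs with polynomially growing degrees. Unit-level parameters may depend on the realized network in any way. Knowledge of the exposure weights cannot be dropped: if they are unknown, the total effect is not uniformly consistently estimable under any design, even on Erdős–Rényi graphs.

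## 1. Introduction

We study how well one experiment can predict the effect of a policy at full scale when outcomes are jointly determined and each unit reacts to its peers in its own way. For instance, a subsidy may raise a farmer's use of a new input, which raises use among her neighbors, and so on. The total effect depends on how responsive farmers are on average, and also on whether responsive farmers are linked to one another.

Menzel (2025, Section 4) analyzes this problem for smooth equilibrium models and makes three observations. First, the total effect is a sum of exposure effects over all network distances. Its long-range part acts through a global exposure that does not vary across units, which leads him to doubt that a consistent estimator exists in general. Second, in the linear-in-means model a ratio of two local exposure effects identifies the common peer coefficient, so extrapolation is possible. Third, if the structural exposure is known but the coefficients are heterogeneous, the same ratio is a local average treatment effect (LATE) with unknown weights.

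The linear-in-means model thus combines two restrictions: the researcher knows which average of peer outcomes matters, and all units respond to it equally. We ask which of the two makes extrapolation possible.

### 1.1. Contribution

For the networks we consider, it is the first. With a known exposure and arbitrary bounded heterogeneity, the total effect is estimable at the rate $\sqrt{d/n}$ (Theorem 4.1). This is also the best rate under homogeneity (Theorem 4.2). With unknown exposure weights, uniformly consistent estimation fails (Theorem 4.3), which confirms Menzel's doubt for the general model.

The positive result concerns a model with $3n$ unknown parameters and $n$ observed outcomes. We use no pre-period data, covariates, sparsity or distributional assumptions on the parameters. Summing reduced-form effects over distances does not work here, since a bounded number of steps may already reach the whole population. We instead estimate polynomials in the structural coefficients from products of local contrasts, and use these to solve for the global part of the equilibrium response.

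### Organization

Section 2 sets out the model, Section 3 describes the estimator, and Section 4 states the upper and lower bounds. The appendices contain the proofs.

### Literature

**Homogeneous peer effects.** Identification in the linear-in-means model goes back to Manski (1993) and Bramoullé, Djebbari and Fortin (2009). The rate $\sqrt{d/n}$ is familiar in that model from Lee (2004) and Hayes and Levin (2024). Theorem 4.2 is a design-based version of this known obstruction and serves as our benchmark.

**Heterogeneous peer effects.** Masten (2018) studies random coefficients on endogenous variables using many independent systems. Peng (2019) allows unit-specific influence under sparsity. Hoshino (2023) and Menzel (2025) interpret instrumental variable estimands as weighted averages. We know of no earlier consistency result for the total effect in our setting.

**Total effects.** Li and Wager (2022) and Lu, Li and Liu (2024) allow heterogeneous responses and growing degrees, with interference limited to neighbors' treatments. We borrow their idea of removing the leading components of the adjacency matrix. The minimax theory of Kandiros, Harshaw and Sävje (2026) also assumes neighborhood interference. Leung (2022) and Faridani and Niehaus (2026) allow long-range effects that decay in Euclidean space. Yu, Airoldi, Borgs and Chayes (2022) allow any additive interference but require the average baseline outcome to be known.

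**Methods.** We draw on higher-order U-statistics (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008), estimation of functionals of inestimable parameters through polynomials (Kong and Valiant, 2018), and iterated bias correction (Hall, 1992). Two devices in the proof adapt inverse sampling (Haldane, 1945) and color coding (Alon, Yuster and Zwick, 1995).

## 2. Problem Description

The units $\mathcal N=\{1,\dots,n\}$ are linked by an observed, possibly directed network with adjacency matrix $L\in\{0,1\}^{n\times n}$ and $L_{ii}=0$. Let $d_i=\sum_jL_{ij}$ and $W_{ij}=L_{ij}/d_i$. We write $\iota$ for the vector of ones and $\|\cdot\|$ for the spectral norm.

### 2.1. The Equilibrium Model

Given an assignment $D\in\{0,1\}^n$, outcomes solve
$$Y_i=\alpha_i+\beta_iD_i+\gamma_i(WY)_i,\qquad i\in\mathcal N. \tag{2.1}$$
This is the linearized model of Menzel's Proposition 4.2, with $\beta_i=\delta h_{Xi}$ and $\gamma_i=d_ih_{Ti}$ in his notation. Like him, we treat the linearization as exact. With $B=\operatorname{diag}(\beta)$ and $\Gamma=\operatorname{diag}(\gamma)$, the reduced form is
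$$Y(D)=Y(0)+GD,\qquad G=(I-\Gamma W)^{-1}B .$$

**Assumption 2.1 (Responses).** *For constants $\bar y>0$ and $\rho,b\in(0,1)$, and for every $i$,*
$$|Y_i(0)|\le\bar y,\qquad |\gamma_i|\le\rho,\qquad 0\le\beta_i\le1,\qquad (W\beta)_i\ge b .$$

The last condition is instrument relevance. Individual units may ignore the treatment, but no neighborhood does so entirely. Peer coefficients may have either sign.

For known welfare weights $w\in[-1,1]^n$ and a policy change $z\in[-1,1]^n$, the **policy effect** is
$$\tau(w,z)=\tfrac1n w'Gz .$$
The **total effect** is $\tau_{tot}=\tau(\iota,\iota)$. All policy effects are bounded in absolute value by $1/(1-\rho)$.

### 2.2. Network Experiment

The network and the parameters are fixed. The researcher draws $D$ from a design and observes $(D,Y(D))$ once. The **Bernoulli design** treats units independently with probability $1/2$.

**Assumption 2.2 (Network).** *For constants $a\in(0,1)$ and $\kappa\ge1$, and some $d\in[n^a,n]$:*

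*(a) $d_i\ge d/\kappa$ for all $i$, and all row and column sums of $L$ are at most $\kappa d$;*

*(b) $(LL')_{ik}\le\kappa\epsilon d$ for $i\ne k$, where $\epsilon=d/n+n^{-a/2}$;*

*(c) $L=P+A$, where $|P_{ij}|\le\kappa d/n$ for all $i,j$ and $\|A\|\le\kappa\sqrt d$.*

Finding a decomposition as in (c) is a convex feasibility problem given $L$, and we fix one. The estimator may use $a,\kappa,b,\rho$ and $d$. Throughout,
$$r=\sqrt{d/n},$$
and $C,c$ are positive constants depending only on $a,\kappa,b,\rho,\bar y$ and on other quantities declared fixed.

**Example 2.1 (Random Graphs).** Suppose links form independently, with probabilities at most $Cd/n$ and expected out-degrees at least $d/C$, where $d\ge n^a$. Then Assumption 2.2 holds with probability tending to one, with $P=\mathbb EL$. Parts (a) and (b) follow from Bernstein's inequality and a union bound. Part (c) is Theorem 5.2 of Lei and Rinaldo (2015): for an undirected graph with independent links of probability at most $\bar d/n$, where $\bar d\ge\log n$, one has $\|L-\mathbb EL\|\le C\sqrt{\bar d}$ with probability at least $1-1/n$. For a directed graph, apply this to the bipartite graph of senders and receivers.

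No smoothness or low rank is required of $P$. In Erdős–Rényi graphs and block models with a fixed number of blocks, we may fill in the diagonal of $P$ so that it has bounded rank.

**Example 2.2 (Extrapolating the LATE).** Take two disconnected Erdős–Rényi communities of equal size, with $n^a\le d=o(n)$ and $\beta_i=1$. Let $\gamma_i=0$ in one community and $\gamma_i=0.8$ in the other. The ratio $\operatorname{tr}(GL')/\operatorname{tr}(WGL')$ of first-order exposure effects tends to $0.4$, by (A.2) below. Linear-in-means extrapolation therefore predicts a total effect of $5/3$, whereas $\tau_{tot}=3$. In general the heterogeneity need not follow any visible partition.

## 3. Estimation of Policy Effects

### 3.1. Polynomials in the Structural Coefficients

Let $x=2D-\iota$ and $y=2Y(D)$, so that $y=2Y(0)+G\iota+Gx$. Under the Bernoulli design the $x_i$ are independent random signs. Up to feedback effects, $y_ix_i$ has mean $\beta_i$ and $y_i(Ax)_i$ has mean $\gamma_i(W\beta)_i$.

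Three problems arise. The second statistic has noise of order $\sqrt d$. It carries the unknown LATE weight $(W\beta)_i$. Finally, feedback creates a bias that can exceed $r$. All three can be overcome for polynomials whose coefficients are sufficiently dispersed.

**Definition 3.1 (Spread Arrays).** A nonnegative array $\nu$ on $\mathcal N^q$ is *spread* if, for every nonempty set $U$ of coordinates, summing out the other coordinates leaves entries at most $Cn^{-1}d^{1-|U|}$. A nonnegative matrix is *diffuse* if its entries are at most $C/d$ and its row and column sums are at most $C$.

The vector $\iota/n$ is spread, and $W$ and $I/d$ are diffuse. We will repeatedly use the following **extension rule**: if $\nu$ is spread and $Q$ is diffuse, then $\nu(\mathbf i)Q_{i_lh}$ is spread in $(\mathbf i,h)$. To see this, use the row sums of $Q$ if $U$ omits the new coordinate, the column sums if $U$ contains only that coordinate, and the bound on the entries otherwise.

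**Proposition 3.1 (Spread Polynomials).** *Suppose Assumptions 2.1 and 2.2 hold and the design is Bernoulli. Fix $q\ge1$ and $s\in\{q-1,q\}$. For a known array $\theta$, let*
$$f=\sum_{\mathbf i\in\mathcal N^q}\theta(\mathbf i)\prod_{l\le s}\gamma_{i_l}\prod_{s<l\le q}\beta_{i_l}.$$
*There is an estimator $\tilde f$, linear in $\theta$, such that $\mathbb E(\tilde f-f)^2\le Cr^2$ whenever $|\theta|$ is spread with a fixed constant.*

The construction and proof are in Appendix A. The case $q=s=1$ already shows that the *unweighted* average of the $\gamma_i$ is estimable at rate $r$.

We remove the LATE weights using the identity
$$\sum_{k=1}^K\beta_{j_k}\prod_{l<k}(1-\beta_{j_l})=1-\prod_{l\le K}(1-\beta_{j_l}).$$
For randomly drawn neighbors $j_1,\dots,j_K$ of a unit, the right side is close to one on average. The left side involves no power $\beta_j^2$, for which a binary treatment offers no unbiased estimator. The remaining feedback bias is essentially a smaller polynomial of a similar kind, so it can be estimated and subtracted in turn.

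### 3.2. Solving for the Global Response

Write $W=W_P+W_A$, where $W_P$ and $W_A$ are obtained by dividing the $i$th rows of $P$ and $A$ by $d_i$. Let $V$ be the part of the singular value decomposition of $W_P$ with singular values above $\lambda=r^{1/8}$. Define
$$Z=W-V,\qquad M=(I-\Gamma Z)^{-1}\Gamma,\qquad \mu=(I-\Gamma Z)^{-1}Bz .$$
The response $v^*=Gz$ then solves
$$v^*=\mu+MVv^*. \tag{3.1}$$

The matrix $V$ is known and carries the global exposures. The norm of $Z$ is small, so $M$ and $\mu$ are well approximated by the first $S=\max\{8,\lceil2/a\rceil\}$ terms of their Neumann series. We apply Proposition 3.1 to each summand of
$$\sum_{t<S}\tfrac1nu'(\Gamma Z)^t\Gamma v\qquad\text{and}\qquad\sum_{t<S}\tfrac1nu'(\Gamma Z)^tBz . \tag{3.2}$$
The resulting estimators are bilinear in $(u,v)$ and linear in $u$, respectively. They can therefore be written as $u'\hat Mv/n$ and $u'\hat\mu/n$. Our estimator is
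$$\hat\tau(w,z)=\tfrac1nw'(I-\hat MV)^{-1}\hat\mu, \tag{3.3}$$
truncated at $\pm1/(1-\rho)$. It is set to zero if the inverse does not exist, or if $n$ or $n/d$ is below a sufficiently large constant.

## 4. Statistical Properties

### 4.1. Known Structural Exposure

**Theorem 4.1 (Rate under Heterogeneity).** *Suppose Assumptions 2.1 and 2.2 hold and the design is Bernoulli. Then for all $w,z\in[-1,1]^n$,*
$$\mathbb E\,|\hat\tau(w,z)-\tau(w,z)|\le C\sqrt{d/n}.$$

**Theorem 4.2 (Lower Bound under Homogeneity).** *Suppose Assumption 2.2 holds with $d\le n/\log n$. For every design and every estimator $\hat\tau$,*
$$\sup\mathbb E\,|\hat\tau-\tau_{tot}|\ge c\sqrt{d/n},$$
*where the supremum is over models satisfying Assumption 2.1 with $\beta_i=1$ and $\gamma_i=\gamma\ge0$ for all $i$.*

Both proofs are in Appendix B. For $n^a\le d\le n/\log n$, the minimax rate is therefore $\sqrt{d/n}$ with or without homogeneity, and the Bernoulli design attains it. Estimation is consistent whenever $n^a\le d=o(n)$.

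Theorem 4.1 is compatible with Menzel's Proposition 4.1. The experiment produces no cross-sectional variation in the global exposure. With a known structural exposure, however, the same $\gamma_i$ governs unit $i$'s response to global and to local changes in its peers' outcomes, and the local changes do vary.

**Remark 4.1 (Multiple Equilibria).** Suppose there are $J$ equilibrium branches, each of the form (2.1) and satisfying Assumption 2.1, and that selection among them is an arbitrary function of $D$. The error for the policy effect along the selected branch is at most the sum of the $J$ branch-specific errors. Its expectation is thus at most $CJ\sqrt{d/n}$.

### 4.2. Unknown Exposure Weights

Menzel's Proposition 4.3 retains a LATE interpretation when the network is known but the weights on its links are not. The corresponding linear model is
$$Y_i=\alpha_i+\beta_iD_i+\sum_j\gamma_{ij}W_{ij}Y_j,\qquad0\le\gamma_{ij}\le\rho . \tag{4.1}$$

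**Theorem 4.3 (Unknown Weights).** *Suppose Assumption 2.2 holds and $n$ is sufficiently large. For every design and every estimator $\hat\tau$,*
$$\sup\mathbb E\,|\hat\tau-\tau_{tot}|\ge\frac{c}{\sqrt{\min\{\log n,\ 1+\operatorname{rank}P\}}},$$
*where the supremum is over models (4.1) with $Y(0)$ and $\beta$ as in Assumption 2.1.*

The proof is in Appendix B. On Erdős–Rényi graphs and block models with a fixed number of blocks, this bound is a positive constant, however small $a$ is. The construction lets some units put all their weight on peers who do not respond directly to treatment. A known exposure rules this out.

## 5. Conclusion

On the networks considered here, extrapolation from local to global effects rests on knowing the structural exposure. Given that knowledge, homogeneity does not improve the rate.

The result concerns rates. We have not optimized the constants or the computation, and we do not provide a limit distribution. The constants deteriorate as baseline outcomes grow relative to direct responses. Our arguments also do not cover the linearization error, subpolynomial degrees, or highly clustered networks such as sparse geometric graphs.

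## Appendix A. Proof of Proposition 3.1

### A.1. Preliminaries

We may assume that $n$ and $n/d$ exceed a large constant. Otherwise $r\ge c$, and the estimator zero suffices. Put
$$K=\lceil2b^{-1}\log(n/d)\rceil,\qquad t_0=\lceil2/a\rceil .$$
Every fixed power of $K$ is $o(d)$, and every fixed power of $K$ times $d/n$ is $O(r)$. We need three bounds:
$$(W^t)_{ij}\le\kappa/d\quad\text{for }t\ge1, \tag{A.1}$$
$$(W^tL')_{ik}\le C\epsilon\quad\text{for }t\ge2,\text{ and for }t=1,\ i\ne k, \tag{A.2}$$
$$(W^t)_{ij}\le C/n\quad\text{for }t\ge t_0 . \tag{A.3}$$

The first holds because $W$ is row-stochastic with entries at most $\kappa/d$. For $t=1$, (A.2) follows from Assumption 2.2(b). For $t\ge2$, use $(WL')_{kk}=1$ to get $(W^tL')_{ik}\le\kappa^2\epsilon+(W^{t-1})_{ik}\le C\epsilon$.

For (A.3), write $W^t=W_A^t+\sum_{k<t}W^kW_PW_A^{t-1-k}$. The matrix $W_A$ has bounded absolute row and column sums and norm at most $\kappa^2d^{-1/2}$. The entries of $W_P$ are at most $\kappa^2/n$ in absolute value. This gives (A.3) at $t=t_0$, and left multiplication by $W$ preserves the bound.

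### A.2. A Larger Class of Polynomials

A **term** is an expression
$$g=\sum_{\mathbf i\in\mathcal N^q,\ \mathbf h\in\mathcal N^N}\theta(\mathbf i,\mathbf h)\,m(\mathbf i,\mathbf h),\qquad m(\mathbf i,\mathbf h)=\prod_{l\le s}\gamma_{i_l}\prod_{s<l\le q}\beta_{i_l}\prod_{l\le N}(1-\beta_{h_l}),$$
with $q\ge1$, $0\le s\le q$, $N\ge0$, and known coefficients $\theta$. The coordinates of $\mathbf i$ form the *core*, which consists of $\gamma$-positions and $\beta$-positions. The coordinates of $\mathbf h$ are the *leaves*. We require two properties.

* The coefficient $\theta$ vanishes unless $i_{s+1},\dots,i_q$ are distinct, and $h_1,\dots,h_N$ are distinct and differ from all core nodes.
* $|\theta(\mathbf i,\mathbf h)|\le\nu(\mathbf i)\prod_{l\le N}W_{i_{o(l)}h_l}$, where $\nu$ is spread and each leaf $l$ is attached to a core position $o(l)$.

A sum of terms is **regular** if all terms have $q\le C$, $N\le CK$ and a common spread constant, and if for each $N$ at most $C(1+N)^C$ terms have $N$ leaves. Its **mass** $[f]$ is the sum of the absolute values of its coefficients. Thus $|f|\le[f]\le CK^C$. The polynomial in Proposition 3.1 is a single term without leaves.

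Call a function of $(\beta,\gamma)$ **negligible relative to $f$** if it is the sum of a regular polynomial of mass at most $CK^C\epsilon[f]$ and a remainder bounded by $CK^Cd/n$.

We define three operations on a term $g$ and extend them to sums.

1. For each $\mathbf k\in\{0,\dots,K-1\}^s$, attach $k_l$ new leaves to the $l$th $\gamma$-position. Multiply the coefficient by $W_{i_lh}$ for each such leaf $h$, and set it to zero where distinctness fails. Let $g^\circ$ be the sum of the resulting terms. If $f$ is regular, so is $f^\circ$, and $[f^\circ]\le K^C[f]$.

2. Let $\sum^*_{\mathbf j}$ run over distinct nodes $j_1,\dots,j_s$ that do not occur in $(\mathbf i,\mathbf h)$. We call these nodes *instruments*. Put
$$g^+=\sum_{\mathbf i,\mathbf h}\theta(\mathbf i,\mathbf h)\,m(\mathbf i,\mathbf h)\sum\nolimits_{\mathbf j}^*\prod_{l\le s}W_{i_lj_l}\beta_{j_l}.$$

3. Let $\mathbf i!$ be the product of the factorials of the multiplicities of the nodes in $\mathbf i$. Define the statistic
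$$\hat g=\sum_{\mathbf i,\mathbf h}\frac{\theta(\mathbf i,\mathbf h)}{\mathbf i!}\sum\nolimits_{\mathbf j}^*\prod_{l\le s}y_{i_l}A_{i_lj_l}x_{j_l}\prod_{s<l\le q}y_{i_l}x_{i_l}\prod_{l\le N}(x_{h_l}-y_{h_l})x_{h_l}. \tag{A.4}$$

Let $p=q+N$. Each summand of (A.4) contains $p$ affine functions of $x$, namely the $y_{i_l}$ and the $x_{h_l}-y_{h_l}$. We call these *rows*. The absolute coefficients of each row, including its constant, sum to at most $C$. The summand also contains $p$ distinct variables $x_v$, whose indices we call *columns*.

Since $G=\sum_t(\Gamma W)^tB$, the coefficient of $x_v$ in a row located at node $u$ is a sum of *pieces* indexed by a length $t\ge0$. For $t\ge1$ the piece is $\pm((\Gamma W)^t)_{uv}\beta_v$. For $t=0$ it vanishes unless $u=v$, in which case it is $\beta_v$ for a core row and $1-\beta_v$ for a leaf row.

Let $\sigma_v$ be the sum of the absolute values of these pieces over all rows and lengths. By (A.1) and the distinctness of leaves,
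$$\sum_v\sigma_v\le Cp,\qquad\sigma_v\le C,\qquad\sigma_{h_l}\le1-\beta_{h_l}+CK/d . \tag{A.5}$$
In particular, the product of $\sigma_v$ over any set of non-instrument columns is at most $C$.

### A.3. Removing the LATE Weights

**Lemma A.1.** *If $f$ is regular, then $(f^\circ)^+-f$ is negligible relative to $f$.*

*Proof.* Fix a term and a tuple $(\mathbf i,\mathbf h)$. For $l=1,\dots,s$ in turn, draw neighbors of $i_l$ one at a time, uniformly among those that neither occur in $(\mathbf i,\mathbf h)$ nor have been drawn before. Accept a drawn node $j$ with probability $\beta_j$. Stop at the first acceptance or after $K$ draws.

At most $CK$ nodes are ever excluded. Each draw is therefore accepted with conditional probability at least $b-CK/d\ge b/2$. Hence all $s$ searches succeed with probability at least $1-s(1-b/2)^K\ge1-Cd/n$.

Write this probability as a sum over the rejected and accepted nodes. Treat the rejected nodes as new leaves and the accepted nodes as instruments. Multiplying by $\theta m$ and summing gives $(f^\circ)^+$, except that each coefficient is multiplied by a known factor $1+\eta$ that accounts for the excluded nodes. There are at most $sK$ draws, so $0\le\eta\le CK^2/d$.

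The part containing $\eta$ is regular by the extension rule, with the instruments becoming $\beta$-positions. Its mass is at most $CK^C[f]/d$, and $1/d\le\epsilon$. Failed searches contribute a remainder of at most $C[f]d/n$. ∎

### A.4. Feedback Bias

**Lemma A.2.** *If $g$ is regular, then $\mathbb E\hat g-g^+$ is negligible relative to $g$.*

*Proof.* Consider one term. The product of the $p$ rows and the $p$ distinct variables $x_v$ has expectation
$$\sum_\pi\prod_v\big(\text{coefficient of }x_v\text{ in row }\pi(v)\big),$$
where $\pi$ runs over bijections from columns to rows. Baseline outcomes do not appear.

By (A.5), this expression is at most $C\prod_l\sigma_{j_l}$ in absolute value. Also $|\prod_lA_{i_lj_l}-\prod_lL_{i_lj_l}|\le Cd/n$. We may therefore replace $A$ by $L$ in $\mathbb E\hat g$ at a cost of $CK^Cd/n$.

Now expand each coefficient into pieces. Each column $v$ receives a length $t_v$ and the node $u(v)$ of its row. Call $v$ *ordinary* if $t_v=0$ and $u(v)=v$, or if $v=j_l$, $t_v=1$ and $u(v)=i_l$. Call any other column with a nonzero piece *exceptional*. Exactly $\mathbf i!$ bijections allow all columns to be ordinary. Since $L_{ij}W_{ij}=W_{ij}$, these contributions sum to $g^+$.

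*Truncation.* By (A.3), the pieces of length at least $t_0$ in a given column have absolute sum at most $Cp/n$. For an instrument, summing against $L_{i_lj_l}$ turns this into $Cpd/n$. By (A.1), the exceptional pieces in a non-instrument column have absolute sum at most $Cp/d$.

Bound all other columns by (A.5). Contributions with some length at least $t_0$ then total at most $CK^Cd/n$. So do contributions with at least $t_0$ exceptional non-instrument columns, because $d^{-t_0}\le1/n$. We put both into the remainder.

*Regularity.* The remaining contributions have boundedly many exceptional columns and bounded lengths. An ordinary leaf is matched to its own row. Hence there are at most $C(1+N)^C$ choices of the bijection between positions, the lengths and the exceptional set.

Fix one choice and restrict the sums to tuples consistent with it. For each exceptional column $v$, write $((\Gamma W)^{t_v})_{u(v)v}$ as a sum over walks from $u(v)$ to $v$.

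In the resulting monomial, every ordinary leaf contributes $1-\beta_h$, and every other column $v$ contributes $\beta_v$. A factor $\gamma$ occurs at each interior node of a walk and at the node of each row used with positive length. The rows used with length zero correspond, node by node, to the ordinary non-instrument columns. The rows used with positive length therefore contribute $\prod_{l\le s}\gamma_{i_l}$, together with one extra factor $\gamma_v$ for each exceptional non-instrument column $v$.

We form a new core from the old core, the exceptional leaves, the instruments, the interior nodes and these extra $\gamma$-positions. Bound the weight of the last step of each exceptional walk by $\kappa/d$. If the walk ends at $j_l$, combine this factor with $L_{i_lj_l}$ to get at most $\kappa^2W_{i_lj_l}$. Otherwise use it to attach the extra $\gamma$-position through the diffuse matrix $\kappa I/d$.

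All other new core positions are attached through $W$, and every walk starts at an old core position or an exceptional leaf. The extension rule thus gives a spread array that dominates the new core. The ordinary leaves keep their factors $W$.

The $\beta$-positions are distinct because they are columns. The only possible failure of distinctness is that interior nodes hit ordinary leaves. Split the sum according to the set of leaves hit, which has bounded size and at most $C(1+N)^C$ possible values. For each such leaf, separate $1-\beta_h$ into $1$ and $-\beta_h$. Sum out $h$ in the first case, and move it to the core in the second.

Altogether, a term with $N$ leaves yields at most $C(1+N)^C$ terms, each with between $N-C$ and $N$ leaves. Their sum over all terms of $g$ is regular.

*Mass.* For fixed $(\mathbf i,\mathbf h)$, drop the distinctness restriction on $\mathbf j$. The sum of absolute weights over instruments and walks then factors over columns. An ordinary column contributes at most one. An exceptional non-instrument column contributes at most $\kappa/d$, by (A.1). An exceptional instrument $v=j_l$ contributes at most $(W^{t_v}L')_{u(v)i_l}\le C\epsilon$, by (A.2). At least one column is exceptional, so the mass is at most $CK^C\epsilon[g]$. ∎

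### A.5. Variance Bound

**Lemma A.3.** *If $g$ is regular, then $\operatorname{Var}(\hat g)\le Cr^2$.*

*Proof.* Let $\vartheta=1-b/2$. It suffices to bound the standard deviation for a term with $N$ leaves by $Cp^C\vartheta^Nr$. Summing over terms then proves the claim, since $\sum_N(1+N)^C\vartheta^N<\infty$.

*Step 1: separating the instruments.* If $s\ge1$, color the nodes independently. Each color $1,\dots,s$ has probability $1/(2sp)$, and color $0$ has the remaining probability. Consider the event that all nodes of $(\mathbf i,\mathbf h)$ have color $0$ and each $j_l$ has color $l$. It is impossible unless $\mathbf j$ satisfies the restriction in $\sum^*$. If $\mathbf j$ does, its probability is at least $\frac12(2sp)^{-s}$ and does not depend on $\mathbf j$.

Thus $\hat g$ is an average over colorings of statistics of the form (A.4), with three changes. The sum over $\mathbf j$ is unrestricted. The $l$th copy of $A$ becomes the matrix $A^{(l)}$ that keeps only columns of color $l$. The coefficients $\theta/\mathbf i!$ become coefficients $\tilde\theta$ supported on color $0$, with $|\tilde\theta|\le Cp^s|\theta|$.

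By convexity of the standard deviation, we may fix the coloring. Note that $\|A^{(l)}\|\le\kappa\sqrt d$.

*Step 2: decomposition.* Any function of $x$ can be written $F=E_vF+x_v\partial_vF$, where $E_vF$ and $\partial_vF$ do not depend on $x_v$. Hence
$$x_vF=x_vE_vF+\partial_vF .$$
Let $\Lambda$ be the product of the rows, and apply this identity to each column. The statistic becomes $\sum_UF_U$, where $U$ is the set of positions for which the first summand is chosen. Since $\Lambda$ has degree at most $p$, $F_\emptyset$ is constant.

Fix $U$ with $|U|=k\ge1$. For a $\gamma$-position let $\nabla_l=\sum_jA^{(l)}_{i_lj}\partial_j$. For any other position let $\nabla_l=\partial_v$, where $v$ is its node. Define an array $T$, indexed by the nodes at the positions in $U$, by
$$T=\sum_{\text{nodes at positions outside }U}\tilde\theta\ \Big(\prod_{l\notin U}\nabla_l\Big)\Lambda .$$
Let $Q$ be obtained from $T$ by applying the transpose of $A^{(l)}$ in each $\gamma$-coordinate $l\in U$. Then
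$$F_U=\sum_{\mathbf v}x_{v_1}\cdots x_{v_k}\,E_{v_1}\cdots E_{v_k}Q_{\mathbf v},$$
where $\mathbf v$ runs over tuples of distinct nodes.

Each $Q_{\mathbf v}$ has degree at most $k$ in $x$. The summand for $\mathbf v$ therefore contains only multilinear monomials of degree at most $2k$ that include $x_{v_1},\dots,x_{v_k}$. A given monomial occurs in at most $(2k)^k$ summands. Parseval's identity, the Cauchy–Schwarz inequality and the fact that $E_v$ is an $L^2$ contraction give
$$\mathbb EF_U^2\le(2k)^k\sum_{\mathbf v}\mathbb EQ_{\mathbf v}^2\le(2k)^k(\kappa^2d)^{\min\{k,s\}}\sum_{\mathbf u}\mathbb ET_{\mathbf u}^2 . \tag{A.6}$$

*Step 3: bounding $T$.* Expand $\Lambda$ by choosing a constant or a variable from each row. A monomial survives $\partial_h$ only if some row supplied $x_h$. Choose a supplying row for each leaf outside $U$. At most $q+k$ rows remain, and each contributes a factor of at most $C$. The operator for a $\gamma$-position turns a monomial into at most $p$ monomials with bounded coefficients. Therefore
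$$\Big|\Big(\prod_{l\notin U}\nabla_l\Big)\Lambda\Big|\le C^kp^s\prod_{\text{leaves }h\text{ outside }U}\sigma_h .$$

By (A.5) and Assumption 2.1, summing one such leaf against its factor $W$ gives at most $1-b+CK/d\le\vartheta$. There are at least $N-k$ such leaves. Hence
$$|T|\le C^kp^{2s}\vartheta^N\nu_U,$$
where $\nu_U$ is the $U$-marginal of $\nu$ times the factors $W$ of the leaves in $U$. By the extension rule, the entries of $\nu_U$ are at most $C^kn^{-1}d^{1-k}$, and they sum to at most $C$.

Substituting into (A.6) and using $k\le p$ yields
$$(\mathbb EF_U^2)^{1/2}\le p^{2s}\vartheta^Nr\,(Cp)^{k/2}d^{-\max\{k-s,0\}/2}.$$
There are at most $p^k$ sets of size $k$. Since $s\le C$, $p\le C\log n$ and $d\ge n^a$, the sum over nonempty $U$ is at most $Cp^C\vartheta^Nr$. ∎

### A.6. Conclusion of Proof

Set $f_0=f$. Given a regular $f_t$, let $X_t$ be the statistic (A.4) for $f_t^\circ$. Lemmas A.1 and A.2 construct a regular $f_{t+1}$, with known coefficients, such that
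$$\mathbb EX_t=f_t-f_{t+1}+O(K^Cd/n),\qquad[f_{t+1}]\le CK^C\epsilon[f_t].$$
Put $\tilde f=\sum_{t<t_0}X_t$. The number of rounds is fixed, so all constants stay bounded.

The expectations telescope, and $\epsilon^{t_0}\le Cd/n$. The bias is therefore at most $CK^Cd/n\le Cr$. Lemma A.3 bounds the variance by $Cr^2$. Every operation used is linear in the coefficient arrays, so $\tilde f$ is linear in $\theta$. ∎

## Appendix B. Proofs for Results in Section 4

### B.1. Proof of Theorem 4.1

We may again assume that $n$ and $n/d$ are large. Write $\langle u,v\rangle=u'v/n$ and $|u|_2=\langle u,u\rangle^{1/2}$.

*Properties of $V$ and $Z$.* The entries of $W_P$ are $O(1/n)$. Its Frobenius norm is therefore bounded, and $\|W_Pu\|_\infty+\|W_P'u\|_\infty\le C|u|_2$. It follows that $V$ has rank at most $C\lambda^{-2}$. Its left and right singular vectors $\phi_k,\psi_k$, normalized in $|\cdot|_2$, have sup norm at most $C/\lambda$.

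Let $\Pi_\phi$ and $\Pi_\psi$ be the orthogonal projections on their spans. Since $V=W_P\Pi_\psi=\Pi_\phi W_P$,
$$\|Vu\|_\infty+\|V'u\|_\infty\le C|u|_2 . \tag{B.1}$$
So $V$ has bounded absolute row and column sums. Its entries are at most $C\lambda^{-4}/n\le C/d$ in absolute value. Hence the matrix $(|Z_{ij}|)$ is diffuse. Moreover $\|Z\|\le\lambda+\kappa^2d^{-1/2}\le1/2$ and $\|Z\|^S\le Cr$.

For $u,v\in[-1,1]^n$, the extension rule shows that each summand of (3.2) has spread absolute coefficients. The omitted Neumann terms are $O(r)$. Write $\Delta=\hat M-M$. Proposition 3.1 and linearity give
$$\mathbb E\langle u,\Delta v\rangle^2\le Cr^2\|u\|_\infty^2\|v\|_\infty^2,\qquad\mathbb E\langle u,\hat\mu-\mu\rangle^2\le Cr^2\|u\|_\infty^2 . \tag{B.2}$$
These bounds hold for all nonrandom $u,v$, including vectors that depend on the unknown parameters.

*Expansion of the error.* Let
$$R=(I-MV)^{-1}=I+(I-\Gamma W)^{-1}\Gamma V .$$
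The absolute row sums of $(I-\Gamma W)^{-1}$ are at most $1/(1-\rho)$, so (B.1) gives $\|R\|\le C$. Also $VR=VR\Pi_\psi$. The vector $u^*=R'w$ satisfies $u^*=w+V'M'u^*$, and $\|M\|\le2$. Hence $\|u^*\|_\infty\le C$ by (B.1). Likewise $\|Vv^*\|_\infty\le C$.

Define $e=\hat\mu-\mu+\Delta Vv^*$ and
$$\chi^2=\sum_k\langle\psi_k,e\rangle^2+\sum_{k,l}\langle\psi_k,\Delta\phi_l\rangle^2+\sum_l\langle u^*,\Delta\phi_l\rangle^2 .$$
By (B.2), $\mathbb E|\langle u^*,e\rangle|\le Cr$ and $\mathbb E\chi^2\le C\lambda^{-8}r^2=Cr$.

By (3.1), a vector $v^*+\xi$ solves $(I-\hat MV)(v^*+\xi)=\hat\mu$ if and only if $\xi=R(e+\Delta V\xi)$. This equation implies
$$V\xi=VR\,(\Pi_\psi e+\Pi_\psi\Delta\Pi_\phi V\xi),\qquad\text{so}\qquad|V\xi|_2\le C|\Pi_\psi e|_2+C\chi|V\xi|_2 .$$

Suppose $\chi\le c$ for a sufficiently small $c$. The same inequality with $e=0$ shows that $I-\hat MV$ has trivial kernel, so it is invertible. With the actual $e$, it gives $|V\xi|_2\le C\chi$. Therefore
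$$|\hat\tau-\tau|\le|\langle w,\xi\rangle|=|\langle u^*,e\rangle+\langle u^*,\Delta V\xi\rangle|\le|\langle u^*,e\rangle|+C\chi^2 .$$
If $\chi>c$, the final bound holds because $\hat\tau$ is truncated. Taking expectations proves the theorem. ∎

### B.2. A Two-Point Bound

Let $\omega=1+\mathbb E\|\sqrt nW_P\zeta\|_\infty$, where $\zeta\sim N(0,I)$. The rows of $\sqrt nW_P$ have bounded Euclidean norm and lie in a space of dimension $\operatorname{rank}P$. The Gaussian maximal inequality and projection of $\zeta$ on that space give
$$\omega\le C\sqrt{\min\{\log n,\ 1+\operatorname{rank}P\}} . \tag{B.3}$$

**Lemma B.1.** *Fix $m\ge1$ and diagonal 0–1 matrices $\Pi_1,\dots,\Pi_m$. Suppose two response matrices $G_0,G_1$, with total effects $\tau_0,\tau_1$, satisfy*
$$(G_1-G_0)D=\eta\,\Pi_1W\Pi_2W\cdots\Pi_mW\,v(D),\qquad\|v(D)\|_\infty\le C,$$
*for every $D\in\{0,1\}^n$. Let $0<\eta\le c\min\{1/\omega,\ d^{m/2}n^{-1/2}\}$ with $c$ sufficiently small. Then every design and estimator have worst-case mean absolute error at least $|\tau_1-\tau_0|/4$ over $G\in\{G_0,G_1\}$ and $\|Y(0)\|_\infty\le\bar y$.*

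*Proof.* Substitute $W=W_A+W_P$ and group by the first occurrence of $W_P$. This gives
$$(G_1-G_0)D=\eta\Big(e+\sum_{k\le m}J_kW_Pv_k\Big),\qquad J_k=\Pi_1W_A\cdots\Pi_{k-1}W_A\Pi_k .$$
Here $e$ has Euclidean norm at most $Cd^{-m/2}\sqrt n$, and $\|v_k\|_\infty\le C$. The matrices $J_k$ do not depend on $D$ and have bounded absolute row sums.

Draw the baseline from the prior
$$Y(0)=\bar y\,\xi+\sigma\sqrt n\sum_{k\le m}J_kW_P\zeta_k .$$
The $\xi_i$ have density $\varphi(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$, the $\zeta_k$ are standard Gaussian vectors, and all are independent. With $\sigma=c'/\omega$ and $c'$ small, Markov's inequality gives $\|Y(0)\|_\infty\le\bar y$ with probability at least $7/8$.

Given $D$, changing $G_0$ to $G_1$ is equivalent to shifting $\xi$ by $\eta e/\bar y$ and each $\zeta_k$ by $\eta v_k/(\sigma\sqrt n)$. These shifts have Euclidean norms at most $C\eta d^{-m/2}\sqrt n$ and $C\eta\omega$, respectively.

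For both distributions, a shift changes the law in total variation by at most a constant times the norm of the shift. For $\xi$, this follows from $\int((\sqrt\varphi)')^2=\pi^2$ and subadditivity of squared Hellinger distance over products. For small $c$, the two laws of $Y$ given $D$ are thus within $1/4$ in total variation, uniformly in $D$.

Conditioning the prior on $\|Y(0)\|_\infty\le\bar y$ changes each law by at most $1/8$. Under any design, the two laws of the data are then within $1/2$. The two Bayes risks therefore sum to at least $|\tau_1-\tau_0|/2$. ∎

### B.3. Proof of Theorem 4.2

Take $\beta=\iota$, and compare $\gamma=0$ with $\gamma=\eta=cr\le\rho$. Then $G_0=I$ and $G_1-G_0=\eta WG_1$. Since $d\le n/\log n$, (B.3) shows that Lemma B.1 applies with $m=1$ for small $c$. The total effects differ by $\eta/(1-\eta)\ge cr$. ∎

### B.4. Proof of Theorem 4.3

Let $m=\lceil1/a\rceil$, so that $d^m\ge n$. Assign the nodes independently to layers $1,\dots,m+1$. The last layer has probability $(1+b)/2$ and each other layer has probability $(1-b)/(2m)$.

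By Hoeffding's inequality, for large $n$ there is an assignment with two properties. Every layer contains a share at least $c$ of the population and of each neighborhood. The last layer contains a share at least $b$ of each neighborhood. Fix such an assignment, and let $\Pi_k$ be the diagonal indicator matrix of layer $k$.

Take $B=\Pi_{m+1}$, which satisfies the conditions on $\beta$ in Assumption 2.1. Consider the peer effect matrices
$$H_0=\rho\sum_{k=2}^m\Pi_kW\Pi_{k+1},\qquad H_1=H_0+\eta\,\Pi_1W\Pi_2,\qquad\eta=c/\omega\le\rho .$$
Both are of the form allowed in (4.1). Their response matrices $G_j=(I-H_j)^{-1}B$ satisfy
$$G_1-G_0=\eta\rho^{m-1}\,\Pi_1W\Pi_2W\cdots\Pi_mW\Pi_{m+1}.$$
The layer shares give $\tau_1-\tau_0\ge c\eta$. Lemma B.1 and (B.3) complete the proof. ∎
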